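# RISK CRITERIA WITH STATIONARY OPTIMAL POLICIES IN DISCRETE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**0. Summary.** We ask which functions of the probability law of the returns can be maximized, in every finite Markov decision problem, by a stationary non-randomized policy. Neither expected utility nor time consistency is assumed, and the policy may depend on the starting point.

Among monotone functions of the undiscounted total return of a terminating problem that are left continuous under shifts, these are exactly the upper envelopes of nondecreasing functions of exponential certainty equivalents. Consequently, for finitely valued returns, the entropic value-at-risk and its limiting cases are the only law-invariant coherent risk measures with this property.

For the infinite horizon we prove a converse to the theorem of Denardo and Miller. Up to affine changes, the mean is the only monotone statistic of cumulative return for which Veinott's comparison always has a stationary optimal policy. Finally, among weakly continuous functions of the law of an entire sequence of outcomes from a finite set, those with stationary optimal policies for every initial distribution are exactly the upper envelopes of nondecreasing functions of expected returns with outcome-dependent discounting.

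**1. Introduction.** Denardo and Miller [4] were concerned with the choice of a criterion for the undiscounted problem. They observed that natural comparisons of policies can leave no policy optimal, and they proved that the comparison proposed by Veinott [19] always has a stationary optimal policy. This paper takes the existence of such a policy as the hypothesis and determines the criterion. We allow the criterion to depend on the distribution of the returns, and not merely on their expectations.

A *model* has finitely many states, and each state $i$ has a finite set of decisions. When decision $k$ is made in state $i$, a real return and the next state are drawn jointly from a finitely supported distribution that depends only on $(i,k)$. A *policy* may randomize and may use the whole history. A *stationary* policy attaches one decision to each state. As in [4], it is non-randomized, so a model has finitely many stationary policies.

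Given the initial state, let $S_n^\Delta$ be the sum of the first $n$ returns under policy $\Delta$. Call a model *terminating* if its states can be ordered so that every transition leads to a later state, except that the last state is absorbing with return 0. The total return $S^\Delta$ then takes finitely many values. A finite-horizon problem becomes a terminating model when the epoch is included in the state, and its stationary policies are then the non-randomized Markov policies.

A *criterion* is a real function $U$ on the finitely supported laws on the line. We write $U(X)$ for its value at the law of $X$. It is *monotone* if $U(X)\le U(Y)$ whenever $X$ is stochastically smaller than $Y$. It is *left continuous* if $U(X-\epsilon)\to U(X)$ as $\epsilon\downarrow0$. We say that $U$ *needs no memory* if, for every terminating model and initial state, some stationary policy maximizes $U(S^\Delta)$ over all policies.

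For an example, let $U$ be the mean of the worse half of the distribution. A fair coin pays 0 or 2, and in either case the system moves to the same state. There one may stop, or accept a gamble that pays $-1$ or 2 with equal probabilities. Both stationary policies have value 0. Gambling only after receiving 0 makes the totals $-1,2,2,2$ equally likely and has value $\frac12$. This criterion therefore needs memory.

The classical criteria that need none are the exponential certainty equivalents of Howard and Matheson [8],

$$K_\theta(X)=\theta^{-1}\log Ee^{\theta X},\qquad K_0(X)=EX,\quad K_{-\infty}(X)=\min X,\quad K_{\infty}(X)=\max X.$$

They are monotone, and they are nondecreasing in $\theta$. On laws with a fixed support, $K_\theta$ is jointly continuous in $\theta\in[-\infty,\infty]$ and the probabilities. Our main result says that they generate all the others.

**THEOREM 1.** *A monotone, left continuous criterion $U$ needs no memory if and only if there are nondecreasing functions $\varphi_\theta:\mathbb R\to[-\infty,\infty)$ such that, for every finitely valued $X$,*

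$$U(X)=\sup_{-\infty\le\theta\le\infty}\varphi_\theta(K_\theta(X)).\tag{1}$$

If the criterion does not depend on the origin or the unit of money, very little freedom remains. Put

$$R_b(X)=\sup_{-\infty<\theta<0}\{K_\theta(X)+b/\theta\}\quad(0\le b<\infty),\qquad R_\infty(X)=\min X.$$

Then $R_0$ is the mean. The functional $R_b$ is the entropic value-at-risk of Ahmadi-Javid [1] at tail level $e^{-b}$, written for gains instead of losses.

**THEOREM 2.** *Let $U$ be monotone, with $U(tX+a)=tU(X)+a$ for all $t>0$ and all real $a$. Then $U$ needs no memory if and only if $U=\max$ or $U=R_b$ for some $b\in[0,\infty]$.*

The functional $-U$ is a coherent risk measure [2] when $U$ satisfies these hypotheses and is also superadditive. Each $R_b$ is superadditive [1], and the maximum is not. Thus, on finitely valued returns, optimality of non-randomized Markov policies characterizes the family $R_b$ among all law-invariant coherent risk measures.

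Now admit models that do not terminate. With the initial state fixed, call $\Pi$ *Veinott-optimal for $U$* if

$$\liminf_{n\to\infty}\,n^{-1}\sum_{l=1}^n\{U(S_l^\Pi)-U(S_l^\Delta)\}\ge0\quad\text{for every policy }\Delta.\tag{2}$$

When $U$ is the mean, this is the condition studied in [4].

**THEOREM 3.** *Let $U$ be monotone. Every model has, for each initial state, a stationary policy that is Veinott-optimal for $U$ if and only if $U(X)=A\,EX+B$ for constants $A\ge0$ and $B$.*

Our last result does not suppose that returns are added together. Replace them by *outcomes* from a finite set $\Sigma$. An initial distribution and a policy then determine a law on $\Omega=\Sigma^{\{1,2,\dots\}}$. Give $\Omega$ the product topology and its laws the weak topology. Write $\langle\mu,f\rangle=\int f\,d\mu$. Let $F$ be the set of functions

$$f(\omega)=\sum_{l=1}^\infty r(\omega_l)\prod_{i<l}\beta(\omega_i),\qquad r:\Sigma\to\mathbb R,\quad\beta:\Sigma\to[0,1).\tag{3}$$

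These are discounted returns whose discount factor depends on the outcome, as in Epstein [6].

**THEOREM 4.** *Let $U$ be a continuous real function on the laws on $\Omega$. Some stationary policy maximizes $U$, for every model with outcomes in $\Sigma$ and every initial distribution, if and only if there are nondecreasing functions $\varphi_f:\mathbb R\to[-\infty,\infty]$ such that*

$$U(\mu)=\sup_{f\in F}\varphi_f(\langle\mu,f\rangle)\quad\text{for every }\mu.\tag{4}$$

The closest earlier converses start from linearity or from a recursion. For expected utilities, the special place of the linear and exponential functions goes back to Pfanzagl [15] and to [8]. Kupper and Schachermayer [11] obtained the entropic functionals from law invariance and time consistency. Marthe, Garivier and Vernade [13] showed that exponential utilities, including the mean, are the only suitably continuous functionals that a distributional Bellman recursion can optimize. Kozachinskiy ([10], Theorem 9.1) proved that the expectation of a continuous payoff has stationary optimal policies in all finite models precisely when the payoff has the form (3). Jonsson [9] axiomatized Veinott's comparison on the streams of expected returns generated by stationary policies.

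A recursion is not necessary for a stationary policy to be optimal, however. Hau, Petrik and Ghavamzadeh [7] and Su, Petrik and Grand-Clément [18] obtained Markov and stationary optimal policies for the entropic value-at-risk, which is not time consistent, by interchanging two suprema. The easy halves of Theorems 1 and 4 are that same argument. The new assertion is that, under our hypotheses, no other way of obtaining stationary optimal policies exists.

Two further ideas are borrowed. The comparison of laws through the whole curve $\theta\mapsto K_\theta$ on $[-\infty,\infty]$ is used by Mu, Pomatto, Strack and Tamuz [14], who show that monotone additive statistics are averages of the $K_\theta$. The treatment of a tangent to an indifference surface as a local utility function is due to Machina [12].

Section 2 proves Theorems 1, 2 and 3, and Section 3 proves Theorem 4.

**2. The proofs for additive returns.** Small letters $u,v,x,y,z$ will denote laws, and $\tau_a u$ is the law $u$ shifted by $a$. The unit mass at $w$ is $[w]$. The hypothesis that $U$ needs no memory will be used only through the following lemma, which generalizes the example of Section 1.

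**LEMMA 1.** *Suppose $U$ needs no memory, and let $u,v$ be finitely supported laws.*

(a) *For $0\le s\le1$, $U(su+(1-s)v)\le\max\{U(u),U(v)\}$.*

(b) *Let $s,s'\ge0$, let $\zeta$ be a finitely supported nonnegative measure of mass $1-s-s'$, and let $\tau=\tau_a$. Then*

$$U(\zeta+su+s'\tau v)\le\max\{U(\zeta+su+s'\tau u),\;U(\zeta+sv+s'\tau v)\}.\tag{5}$$

PROOF. Take a state with two decisions that pay according to $u$ and $v$, respectively, and then terminate. Starting there and randomizing gives (a).

For (b), add an initial state. With probability $s$ it pays 0 and leads to the decision state. With probability $s'$ it pays $a$ and leads to the decision state. Otherwise it pays according to $\zeta$ and terminates. The two stationary policies produce the laws on the right of (5). Choosing $u$ after the first kind of arrival and $v$ after the second produces the law on the left. If $a=0$, randomization produces it. □

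The next lemma is geometric and serves for both classifications. For a finite set $W$, let $P(W)$ be the simplex of laws on $W$. Interiors and boundaries are taken in its affine hull. Let $W'\subset W$, and let $T$ be a finite family of maps $\tau:W'\to W$. These act on measures by taking images.

A set $L\subset P(W)$ has the *exchange property* if it contains $\zeta+su+s'\tau v$ whenever it contains both $\zeta+su+s'\tau u$ and $\zeta+sv+s'\tau v$. Here $\tau\in T$, $u,v\in P(W')$, $s,s'\ge0$, and $\zeta$ is a nonnegative measure on $W$.

We shall also use an elementary fact. If two linear forms $\ell,\ell'$ on a vector space never take strictly opposite signs, then

$$(1-q)\ell'=q\ell\quad\text{for some }q\in[0,1].\tag{6}$$

Indeed, the forms cannot be independent, and if both are nonzero their ratio must be positive.

**LEMMA 2.** *Let $L\subset P(W)$ be convex, with the exchange property and with an interior point $y$. Let $z$ be a boundary point of $L$ that gives positive mass to every point of $W$. Then there is a function $h$ on $W$ such that*

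$$\langle y,h\rangle<\langle z,h\rangle,\qquad \langle x,h\rangle\le\langle z,h\rangle\quad\text{for all }x\in L,\tag{7}$$

*and such that, for each $\tau\in T$, there is $q\in[0,1]$ for which*

$$(1-q)\,h(\tau w)-q\,h(w)\quad\text{is constant for }w\in W'.\tag{8}$$

PROOF. On the space of signed measures of total mass zero, define the gauge

$$\gamma(d)=\inf\{\lambda>0:y+d/\lambda\in L\}.$$

It is finite, convex and positively homogeneous. We have $x\in L$ if $\gamma(x-y)<1$, and $x\notin L$ if $\gamma(x-y)>1$. Also $\gamma(z-y)=1$. A subgradient of $\gamma$ at $z-y$ is represented by a function $h$ on $W$ with $\langle z-y,h\rangle=1$ and $\langle d,h\rangle\le\gamma(d)$ for all $d$. Every such $h$ satisfies (7).

Suppose first that $\gamma$ is differentiable at $z-y$, with gradient $h$, and fix $\tau\in T$. We claim that $\langle d,h\rangle$ and $\langle\tau d,h\rangle$ never have strictly opposite signs when $d$ is a signed measure of mass zero on $W'$. If they do, we may rescale $d$, and change its sign if necessary, so that $d=u-v$ with $u,v\in P(W')$ and

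$$\langle d,h\rangle>0>\langle\tau d,h\rangle.$$

Choose $\kappa>0$ with $\langle d+\kappa\tau d,h\rangle=0$. Choose $e$ of mass zero with $-\langle d,h\rangle<\langle e,h\rangle<0$. By differentiability, for small $\epsilon>0$,

$$z+\epsilon e\in L,\qquad z+\epsilon(e+d+\kappa\tau d)\in L,\qquad z+\epsilon(e+d)\notin L.\tag{9}$$

Since $z$ has full support, $\zeta=z+\epsilon(e-v-\kappa\tau v)$ is nonnegative for small $\epsilon$. With $s=\epsilon$ and $s'=\epsilon\kappa$, the three measures in (9) are, in order,

$$\zeta+sv+s'\tau v,\qquad\zeta+su+s'\tau u,\qquad\zeta+su+s'\tau v.$$

This contradicts the exchange property. The claim follows, and (6) gives (8).

In general, a finite convex function is differentiable on a dense set ([16], Theorem 25.5). By homogeneity there are boundary points $z_j\to z$ such that $\gamma$ is differentiable at $z_j-y$. For large $j$ they have full support, so the preceding argument applies. The gradients are bounded, because $\gamma$ is Lipschitz. Pass to a subsequence along which the gradients and the numbers $q$ belonging to each $\tau$ converge. The limiting form is a subgradient at $z-y$ and satisfies (8). □

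Lemma 2 restricts the tangents of a level set. The next lemma turns this into a comparison between arbitrary laws. It requires no continuity of $U$.

**LEMMA 3.** *Let $U$ be monotone and need no memory. Suppose $X,Y_1,\dots,Y_J$ are finitely valued and*

$$K_\theta(X)<\max_jK_\theta(Y_j)\quad\text{for every }\theta\in[-\infty,\infty].\tag{10}$$

*Then $U(X)\le\max_jU(Y_j)$.*

PROOF. By compactness, (10) holds with a uniform margin. Round $X$ up and each $Y_j$ down to a grid fine enough to preserve (10). By monotonicity it suffices to treat the rounded variables. A positive affine change of the unit of money only reparametrizes $\theta$. We may therefore suppose that all the variables take values in $W=\{0,\dots,n\}$, where $n=\max_j\max Y_j\ge1$.

Let $y_j$ be the law of $Y_j$, and put

$$L=\{x\in P(W):U(x)\le\max_jU(y_j)\}.$$

By Lemma 1, $L$ is convex and has the exchange property for $W'=\{0,\dots,n-1\}$ and $\tau w=w+1$. It contains every law on $W$ that is stochastically smaller than one of its members. Some $y_j$ has $y_j(n)>0$, and every law with mass at least $1-y_j(n)$ at 0 is stochastically smaller than this $y_j$. Thus $L$ contains $[0]$ and has an interior point $y$.

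Call $x\in P(W)$ *covered* if it satisfies (10) in place of $X$. We prove that every covered $x$ belongs to $L$, by induction on the least point $m$ of its support.

*The case $m=0$.* For $0\le q\le1$ define $h_q$ on $W$ by

$$h_q(0)=0,\qquad h_q(w+1)-h_q(w)=q^w(1-q)^{n-1-w},$$

with $0^0=1$. We first check that

$$\langle x,h_q\rangle<\max_j\langle y_j,h_q\rangle\quad\text{for every }q\in[0,1].\tag{11}$$

For $0<q<1$, the expectation of $h_q$ orders laws as $K_\theta$ does, where $e^\theta=q/(1-q)$. So (11) follows from (10). The function $h_0$ is the indicator of $\{w\ge1\}$. Here $x(0)>0$, while (10) at $\theta=-\infty$ gives some $y_j(0)=0$. The function $h_1$ is the indicator of $\{n\}$. Here some $y_j(n)>0$, while (10) at $\theta=\infty$ gives $x(n)=0$. This proves (11).

Move a small mass from 0 to each of the other points of $W$. This gives a law $x'$ of full support that is stochastically larger than $x$. By compactness of $[0,1]$, we may keep (11) true for $x'$. It is enough to show that $x'\in L$.

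If $x'\notin L$, the segment from $y$ to $x'$ contains a boundary point $z$ of $L$, and $z$ has full support. Take $h$ from Lemma 2. By (8), for some $q$,

$$(1-q)\{h(w+2)-h(w+1)\}=q\{h(w+1)-h(w)\}\qquad(0\le w\le n-2).$$

Hence $h=Ah_q+B$. By (7), $h$ is not constant and $h(0)\le\langle z,h\rangle$. Since $\langle z,h_q\rangle>0$, it follows that $A>0$. Now $x'=y+\lambda(z-y)$ with $\lambda\ge1$, so (7) gives

$$\langle x',h_q\rangle\ge\langle z,h_q\rangle\ge\max_j\langle y_j,h_q\rangle.$$

This contradicts (11) for $x'$.

*The case $m\ge1$.* For $0<\eta<x(m)$, write $x=(1-\eta)u+\eta[m]$. The law $u$ has the same support as $x$ and tends to $x$ as $\eta\downarrow0$. It is therefore covered for small $\eta$. The law

$$(1-\eta)u+\eta\,\tau_{-1}u$$

is stochastically smaller than $u$, so it too is covered. Its least point is $m-1$, and by induction it lies in $L$.

By (10) at $\theta=-\infty$, some $Y_j$ is always at least $m+1$. With $v=[m+1]$, the law $(1-\eta)v+\eta\,\tau_{-1}v$ is stochastically smaller than this $y_j$, and so it lies in $L$. Lemma 1(b), with $\zeta=0$, now shows that $L$ contains

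$$(1-\eta)u+\eta\,\tau_{-1}v=x.\qquad\square$$

PROOF OF THEOREM 1. For each $\theta$ we have $K_\theta(X+a)=K_\theta(X)+a$. Also, the value of $K_\theta$ at a mixture with fixed weights is a nondecreasing function of its values at the components, and does not exceed the largest of them. Backward induction through the states of a terminating model therefore gives a stationary policy $\delta_\theta$ that maximizes $K_\theta(S^\Delta)$ over all policies. If (1) holds, then for every $\Delta$,

$$U(S^\Delta)\le\sup_\theta\varphi_\theta(K_\theta(S^{\delta_\theta}))\le\max_\theta U(S^{\delta_\theta}).\tag{12}$$

The last maximum exists because there are finitely many stationary policies. Thus $U$ needs no memory.

Conversely, suppose $U$ needs no memory, and define

$$\varphi_\theta(t)=\inf\{U(Y):K_\theta(Y)\ge t\}.\tag{13}$$

These functions are nondecreasing and less than $+\infty$. Taking $Y=X$ shows that the right side of (1) is at most $U(X)$.

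Let $c$ exceed the right side of (1), and let $\epsilon>0$. For each $\theta$ there is a $Y$ with $U(Y)<c$ and

$$K_\theta(Y)\ge K_\theta(X)>K_\theta(X-\epsilon).$$

The strict inequality between the outer terms persists in a neighborhood of $\theta$. Finitely many such neighborhoods cover $[-\infty,\infty]$, so Lemma 3 gives $U(X-\epsilon)<c$. Left continuity gives $U(X)\le c$, and (1) follows. □

PROOF OF THEOREM 2. The listed criteria have the form (1), so they need no memory.

Conversely, suppose $U$ needs no memory. The hypotheses imply that $U$ is left continuous, that $U(0)=0$, and that $\min X\le U(X)\le\max X$. The functions (13) satisfy $\varphi_\theta(t)=t+\psi(\theta)$, where $\psi(\theta)=\varphi_\theta(0)\in[-\infty,0]$. Thus

$$U(X)=\sup_\theta\{K_\theta(X)+\psi(\theta)\}.$$

For $t>0$ we have $K_\theta(tY)=tK_{t\theta}(Y)$, and hence $\psi(\theta)=t\psi(t\theta)$. It follows that each of $\psi(0)$, $\psi(\infty)$ and $\psi(-\infty)$ is 0 or $-\infty$. It also follows that, for some $b,b'\in[0,\infty]$,

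$$\psi(\theta)=b/\theta\quad(-\infty<\theta<0),\qquad\psi(\theta)=-b'/\theta\quad(0<\theta<\infty).$$

If $b'<\infty$ or $\psi(\infty)=0$, then $U(X)\ge\max X$, so $U=\max$. Otherwise only $\theta\le0$ contributes to the supremum. If in that case $\psi(0)=0$, then $U=R_0$, because $K_\theta$ is nondecreasing in $\theta$.

There remains the case in which only $\theta<0$ contributes. If $b<\infty$, letting $\theta\to-\infty$ shows that $R_b(X)\ge\min X$. The term at $-\infty$ is then redundant, and $U=R_b$. If $b=\infty$, only that term is left, and $U=R_\infty$. □

PROOF OF THEOREM 3. Sufficiency is Theorem 1 of [4], which provides a stationary Veinott-optimal policy for the mean. As noted there, the result of Derman and Strauch [5] extends the comparison to all randomized history-dependent policies.

For necessity we use a random version of the oscillating example in [4]. Let $X$ and $Y$ be independent, with finitely supported laws $u$ and $v$. At a state with two decisions, either decision draws $(X,Y)$ and records it in the subsequent states. The first decision produces the cumulative returns $X,Y,X,Y,\dots$. The second produces $Y,X,Y,X,\dots$.

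Start in that state. Under both stationary policies, $U(S_l)$ has Cesàro limit $\frac12U(u)+\frac12U(v)$. Choosing the decision by a fair coin gives the constant value $U(\frac12u+\frac12v)$. By (2), the first number is at least the second.

Next, precede the decision by a delay of one or two epochs, equally likely and with no return. Under both stationary policies, $S_l$ now eventually has law $\frac12u+\frac12v$. Choosing the first decision after the short delay and the second after the long delay brings the two oscillations into phase. This gives the opposite inequality, and so

$$U(\tfrac12u+\tfrac12v)=\tfrac12U(u)+\tfrac12U(v).$$

Put $h(w)=U([w])$. Then $U(x)=\langle x,h\rangle$ whenever $x$ has dyadic probabilities. Any finitely supported law can be approximated stochastically from above and below by such laws, carried by the same finite set. Monotonicity therefore gives $U(x)=\langle x,h\rangle$ for all $x$. The function $h$ is nondecreasing, and we may assume that it is not constant.

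In a terminating model, (2) says that $\Pi$ maximizes $U(S^\Delta)$. Hence $U$ needs no memory. By (5), with $\zeta=0$ and $s=s'=\frac12$, we cannot have $\langle u-v,h\rangle>0>\langle\tau_a(u-v),h\rangle$. By (6), for each $a$ there is a $q$ such that $(1-q)h(w+a)-qh(w)$ is constant in $w$. Since $h$ is not constant, $0<q<1$.

The increments of $h$ on the grid $2^{-j}\mathbb Z$ thus form a geometric progression with positive ratio. On that grid, $h(w)$ equals $Aw+B$ or $Ae^{\theta w}+B$, with $A\ne0$ and $\theta\ne0$. Such a function is determined by its values on the integers, so it is the same for all $j\ge0$. By monotonicity it equals $h$ on the whole line.

To exclude the exponential, take the example of [4] with its returns multiplied by $1/\theta$. Its two stationary policies have the deterministic cumulative returns

$$\theta^{-1}(1,1,3,3,5,\dots)\qquad\text{and}\qquad\theta^{-1}(0,2,2,4,4,\dots).$$

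The difference between their values of $U$ at epoch $l$ is $A(e-1)(-e)^{l-1}$. The Cesàro means of this sequence are unbounded above and below, so neither policy satisfies (2). Therefore $h(w)=Aw+B$. □

**3. The proof for sequences of outcomes.** Fix an outcome $o\in\Sigma$. Let $W_n$ be the finite set of sequences whose terms after the $n$th all equal $o$, and let $W_\infty=\bigcup_nW_n$. For a law $\nu$ on $\Omega$, let $\nu^n\in P(W_n)$ be obtained by replacing every outcome after the $n$th by $o$. Write $aw$ for the sequence $w$ with $a$ prefixed, and $a^jw$ when $a$ is prefixed $j$ times. The distance between two laws will mean the largest difference between the probabilities they give to an event.

Suppose $U$ has stationary maximizers, as in Theorem 4. Then Lemma 1 holds for finitely supported laws on $W_\infty$, with $\tau w=aw$. To see this, note that such a law is generated by finitely many states: the first transition draws the sequence and emits its first term, and the later states emit the rest. Let the two decisions at one state generate $u$ and $v$. Randomization there gives (a).

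For (b), put initial mass $s$ on the decision state and initial mass $s'$ on a state that emits $a$ and leads to it. Use the remaining mass to generate $\zeta$. Then compare the two stationary policies with the policy that chooses $u$ at epoch 1 and $v$ at epoch 2.

Consequently, each set $\{x\in P(W_n):U(x)\le c\}$ is convex and has the exchange property for $W'=W_{n-1}$ and the maps $w\mapsto aw$, $a\in\Sigma$.

**LEMMA 4.** *Let $U$ be continuous and have stationary maximizers for every model and initial distribution. If $U(\mu)>c$, there is an $f\in F$ such that $\langle\nu,f\rangle<\langle\mu,f\rangle$ for every law $\nu$ with $U(\nu)\le c$.*

PROOF. We may assume that some $\nu_0$ has $U(\nu_0)\le c$. Put $c'=\frac12(c+U(\mu))$. The space of laws is compact, so $U$ is uniformly continuous. Hence there are an integer $k$ and a number $\eta\in(0,\frac12)$ such that

$$|U(\nu)-U(\nu')|<c'-c\quad\text{whenever }\nu^k\text{ and }(\nu')^k\text{ are within distance }2\eta.\tag{14}$$

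Since $\Sigma\times W_\infty$ is countable, there is a law $\xi$ on $W_\infty$ such that

$$\xi(a^jw)\ge C(a,w)/(j+1)^2\qquad(a\in\Sigma,\ w\in W_\infty,\ j\ge0)\tag{15}$$

with positive constants $C(a,w)$. Let $B=\max_a1/(\eta\,\xi(aoo\cdots))$. Choose $\rho\in(0,1)$, and then $m\ge k$, so that

$$1-\rho^k\le\eta^2/2,\qquad B\rho^m/(1-\rho)<\eta^2/2.\tag{16}$$

We first separate $\mu^m$ from a finite-dimensional section of a level set. For $n>m$ put

$$L_n=\{x\in P(W_n):U(x)\le c'\},\qquad y=(1-\eta)\nu_0^m+\eta\,\xi^n.$$

Then $y(w)\ge\eta\,\xi(w)>0$ on $W_n$. By (14), every law on $W_n$ within distance $\eta$ of $y$ belongs to $L_n$, and no law within distance $\eta$ of $\mu^m$ does. Thus $y$ is interior to $L_n$, and $L_n$ has a boundary point

$$z=y+\lambda(\mu^m-y),\qquad 0<\lambda\le1-\eta.$$

This point has full support. Let $h_n$ be the function supplied by Lemma 2. After a positive affine change, we may suppose that $\max h_n=0$ and $\langle y,h_n\rangle=-1$. Then

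$$-1/(\eta\,\xi(w))\le h_n(w)\le0\qquad(w\in W_n).\tag{17}$$

Put $t_n=\langle z,h_n\rangle$. If $h_n(w)=0$, then $(1-\eta)y+\eta[w]$ lies in $L_n$, and so $t_n\ge-1+\eta$. Also $\langle\mu^m,h_n\rangle-t_n=(1-\lambda)(t_n+1)/\lambda\ge\eta^2$. We have obtained

$$-1\le t_n\le0,\qquad\langle\mu^m,h_n\rangle\ge t_n+\eta^2,\qquad\langle x,h_n\rangle\le t_n\quad(x\in L_n).\tag{18}$$

Since $\nu_0^m\in L_n$, the oscillation of $h_n$ on $W_m$ is at least $\eta^2$. In particular $h_n$ is not constant on $W_{n-1}$, so $q<1$ in (8). Hence there are numbers $r_n(a)$ and $\beta_n(a)\ge0$ with

$$h_n(aw)=r_n(a)+\beta_n(a)h_n(w)\qquad(w\in W_{n-1}).$$

We now let $n\to\infty$. By (17) and (18), along a subsequence $t_n\to t$ and $h_n\to h$ pointwise on $W_\infty$. There are $w,w'\in W_m$ with $h(w)\ne h(w')$. Evaluating the last equation at $w$ and $w'$ shows that $\beta_n(a)$ and $r_n(a)$ converge along the same subsequence. Thus

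$$h(aw)=r(a)+\beta(a)h(w)\qquad(a\in\Sigma,\ w\in W_\infty).\tag{19}$$

For the same pair $w,w'$, inequalities (15) and (17) give

$$\beta(a)^j\,|h(w)-h(w')|=|h(a^jw)-h(a^jw')|=O(j^2).$$

Therefore $0\le\beta(a)\le1$.

Add the same nonnegative constant to $h$ and $t$ so that $\sup h=0$, and adjust $r$ to preserve (19). The lower bound in (17) remains true. So do the inequalities $t\ge-1$ and $\langle\mu^m,h\rangle\ge t+\eta^2$. Moreover, $\langle x,h\rangle\le t$ for every finitely supported law $x$ on $W_\infty$ with $U(x)\le c'$.

By (19), $r(a)=\sup_wh(aw)$, which lies in $[-B,0]$. More generally,

$$f_j(\omega):=\sum_{l=1}^jr(\omega_l)\prod_{i<l}\beta(\omega_i)=\sup_{w\in W_\infty}h(\omega_1\cdots\omega_jw).\tag{20}$$

Suppose $U(\nu)\le c$. Keep the first $k$ outcomes of $\nu$, and replace the rest by a fixed $w\in W_\infty$. By (14), the resulting law has value less than $c'$. Letting $h(w)$ approach 0 gives $\langle\nu,f_k\rangle\le t$.

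Finally, let $f\in F$ be given by (3) with the returns $r$ and the discount factors $\rho\beta$. Every term in (20) is nonpositive. Hence $f\le\rho^kf_k$ on $\Omega$, and $f\ge\inf_jf_j\ge h$ on $W_\infty$. If $U(\nu)\le c$, then (16) gives

$$\langle\nu,f\rangle\le\rho^kt\le t+\eta^2/2.$$

The terms of $f$ after the $m$th have a sum between $-B\rho^m/(1-\rho)$ and 0. By (16) again,

$$\langle\mu,f\rangle>\langle\mu^m,f\rangle-\eta^2/2\ge\langle\mu^m,h\rangle-\eta^2/2\ge t+\eta^2/2.\qquad\square$$

PROOF OF THEOREM 4. For $f\in F$, maximizing $\langle\mu,f\rangle$ is an ordinary finite decision problem whose discount factors are bounded away from 1. It has a stationary optimal policy by the usual contraction argument [3], [17]. If (4) holds, the interchange of suprema in (12) gives a stationary policy that maximizes $U$.

Conversely, suppose stationary maximizers always exist, and put

$$\varphi_f(t)=\inf\{U(\nu):\langle\nu,f\rangle\ge t\},$$

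with $\inf\emptyset=+\infty$. These functions are nondecreasing, and the right side of (4) is at most $U(\mu)$. For each $c<U(\mu)$, Lemma 4 supplies an $f$ with $\varphi_f(\langle\mu,f\rangle)\ge c$. This proves (4). □

We end with a consequence and with the limits of the results. By (12), a criterion covered by Theorem 1 that needs no memory is always maximized by one of the policies $\delta_\theta$. The same list of policies, obtained by ordinary backward induction, thus serves all such criteria. The proof also shows that a monotone, left continuous criterion not of the form (1) already fails in a model with three states and a single choice between two decisions.

We have not classified the criteria for which randomized stationary policies suffice, since Lemma 1 depends on excluding them. The continuity assumed in Theorem 4 excludes criteria that depend on the remote tail of the sequence, such as the long-run average.
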